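# Annealed Designs for Locating the Maxima of a Regression Function: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sequential design of size $n$ that runs simulated annealing, with uniform proposals on a finite grid, on estimates of a regression function updated in stages. For consistent estimates and suitable stage sizes, the main theorem of Dey (2007, Theorem 4.1) asserts that (a) the last design point is a grid maximum with probability tending to one, (b) the proportion of design points at grid maxima tends to one, and (c) the maxima receive equal shares. We derive (a) and (b), under weaker hypotheses, from one scalar recursion. Assertion (c) is false as stated, and we give a counterexample with Nadaraya–Watson estimates. In its place we show that, when the pilot size and the number of stages are $o(n)$, the empirical design is asymptotic to an explicit mixture of Gibbs distributions. This gives a necessary and sufficient condition for (c). Under the original hypotheses, the condition holds if the grid maximum is unique, or if the function is nonconstant on the grid and the estimation error is $o_P(1/\log n)$. The proofs quote no theorem about Markov chains.

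# Chapter 1. Introduction

## 1.1 Problem description

An experiment at a point $x$ of a compact set $\mathcal X\subset\mathbb R^d$ returns a noisy value $Y$ of an unknown continuous function $M\ge 0$, whose maximum is $m>0$. The design points $X_1,\dots,X_n$ are chosen one after another, and most of them should fall where $M$ is largest. One measure of the loss is

$$C_3=1-\frac1{nm}\sum_{i=1}^nM(X_i).$$

Dey [3] proposed two designs for this problem. His principal result, Theorem 4.1, concerns the first, which applies simulated annealing to estimates of $M$. Our purpose is to give a short proof of everything that is true in that theorem.

## 1.2 Annealing with an estimated objective: Literature survey

The proof in [3] follows the general theory of annealing. It bounds products of Dobrushin coefficients, quotes from Winkler [10] a rate for tracking the moving Gibbs distribution, and estimates a double sum of covariances. Gantert [4] had earlier obtained laws of large numbers for annealing from Dobrushin coefficients.

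Less is needed when proposals can reach the whole space. Bélisle [2] showed that convergence in probability then does not require slow cooling. Ghate and Smith [6] extended this to adaptive acceptance probabilities and diminishing evaluation errors. These are the closest precedents for parts (a) and (b). The principle behind our recursion, that the optimal set is easy to enter and hard to leave, is theirs.

For part (c) we combine two known devices. One is Doeblin's contraction, familiar for independence samplers from Liu [8] and Mengersen and Tweedie [9]. The other is the splitting of an ergodic sum into telescoping, martingale and perturbation terms, as in Andrieu and Moulines [1] and Laitinen and Vihola [7]. Those authors split a sum built from solutions of Poisson's equation. We split the occupation counts directly, so no such equation is solved. The requirement that errors be small compared with the temperature appears, for a different noise model, in Gelfand and Mitter [5].

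## 1.3 Limitations of the original argument

Equation (A.5) of [3] asserts that uniformly convergent estimates eventually have the same grid maxima as $M$. Only one inclusion is true, since an arbitrarily small error can break a tie. Parts (a) and (b) survive, and our proof of them allows ties. Part (c) does not survive, so we determine exactly when its conclusion holds.

# Chapter 2. Methodology

## 2.1 First method

Fix a grid $\mathcal X^*\subset\mathcal X$ of $N$ points. Let $m^*$ be the maximum of $M$ on the grid, $S$ the set of grid points attaining it, and $\mu$ the uniform distribution on $S$. Write $\Delta^*(h)=\max_{\mathcal X^*}h-\min_{\mathcal X^*}h$.

Split the sample as $n=n_0+n_1+\dots+n_t$. The positive integers $n_k$ and $t$ may depend on $n$. Let $c_n>0$.

### 2.1.1 Algorithm

1. Take $n_0$ pilot observations. Their design is arbitrary, except that the last point lies on the grid, as it does in the algorithm and the proof in [3].

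2. Number the remaining steps $j=1,\dots,\ell$, where $\ell=n-n_0$, and put $W_j=X_{n_0+j}$ for $0\le j\le\ell$. Divide these steps into consecutive stages $I_1,\dots,I_t$ of lengths $n_1,\dots,n_t$.

3. Before stage $k$, compute an estimate $\hat M_k$ from the data so far. Put $f_k=c_n\hat M_k/\Delta^*(\hat M_k)$, with $f_k=0$ if $\hat M_k$ is constant on the grid.

4. At step $j\in I_k$, propose a uniform grid point and apply the Metropolis rule at temperature $\Delta^*(\hat M_k)/(c_n\log(j+1))$.

Let $\mathcal F_j$ be generated by the first $n_0+j$ observations. Given $\mathcal F_{j-1}$, the point $W_j$ has law $P_j(W_{j-1},\cdot)$, where $P_j$ is the stochastic matrix with

$$P_j(x,y)=\frac1N\,(j+1)^{-(f_k(x)-f_k(y))^+},\qquad y\ne x,\quad j\in I_k. \tag{2.1}$$

## 2.2 Second method

Here $t$ is fixed and there is no grid. The pilot has design distribution $\mathcal D_0$. Given the past, stage $k$ samples from $\mathcal D_k=\alpha_k\mathcal D_{k-1}+(1-\alpha_k)\mathcal C_k$. The distribution $\mathcal C_k$ is uniform on the $r_k$-neighbourhood in $\mathcal X$ of

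$$\{x:\hat M_k(x)\ge(1-\kappa_k)\sup\nolimits_{\mathcal X}\hat M_k\}.$$

For each $k$, the numbers $\alpha_k,\kappa_k,r_k\in(0,1)$ tend to zero as $n\to\infty$.

# Chapter 3. Asymptotic results and their implications

All limits are as $n\to\infty$. Let $\zeta_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $\|v\|=\sum_x|v(x)|$.

## 3.1 Asymptotic results for the first method

Define

$$e_k=\max_{\mathcal X^*}|\hat M_k-M|,\qquad \omega_k=\max_Sf_k-\min_Sf_k,$$

$$\pi_k(x)=\frac{n^{f_k(x)}}{\sum_{y\in\mathcal X^*}n^{f_k(y)}},\qquad \bar\pi_n=\sum_{k=1}^t\frac{n_k}{n}\,\pi_k .$$

Parts (b) and (c) of [3, Theorem 4.1] both assume that, for some $s\ge0$,

$$\frac{n_0+\dots+n_s}{n}\to0\quad\text{and}\quad\max_{s<k\le t}e_k\xrightarrow{P}0. \tag{H}$$

**Theorem 3.1.** *Use the first method, with $c_n\ge a>0$ for all large $n$.*

*a) If $n_t\to\infty$ and $e_t\xrightarrow{P}0$, then $P(X_n\in S)\to1$ and $M(X_n)\xrightarrow{P}m^*$.*

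*b) If (H) holds, then $\zeta_n(S)\xrightarrow{P}1$.*

*c) If $n_0/n\to0$ and $t/n\to0$, then $\|\zeta_n-\bar\pi_n\|\xrightarrow{P}0$. Hence*

$$\|\zeta_n-\mu\|\xrightarrow{P}0 \tag{3.1}$$

*holds if and only if $\|\bar\pi_n-\mu\|\xrightarrow{P}0$. If (H) also holds, then*

$$\log n\cdot\max_{s<k\le t}\omega_k\xrightarrow{P}0 \tag{T}$$

*is sufficient for (3.1), and it is necessary when $t=s+1$.*

*Proof.* See Appendix A. □

For comparison, [3, Theorem 4.1] assumes $0<a\le c_n\le b<1$. Put $s_i=n_1+\dots+n_i$ and $d_i=(s_{i+1}+1)^{1-b}-(s_i+1)^{1-b}$. Its three parts are as follows.

- Part (a) assumes $e_t\xrightarrow{P}0$, $s_{t-1}\to\infty$ and $s_t^{1-b}-s_{t-1}^{1-b}\to\infty$. The last difference is at most $n_t^{1-b}$, so Theorem 3.1(a) applies and gives the same conclusion. (The last design point is written $X^{(n)}_{k(n)}$ in the statement there and $X_n^{(n)}$ in the proof.)
- Part (b) assumes (H), $n_0\to\infty$ and $n^{-1}\sum_{i=s}^{t-1}(s_i+1)^b(1-e^{-d_i/(1-b)})\to0$. Theorem 3.1(b) reaches the same conclusion from (H) alone.
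- Part (c) assumes (H), $n_0\to\infty$, fixed $t$, and $d_i\to\infty$ for $s\le i<t$, and it claims (3.1). The criterion in Theorem 3.1(c) applies under these hypotheses.

Condition (T) is automatic if $|S|=1$. It also holds if, with probability tending to one, every $\hat M_k$ with $k>s$ has $S$ as its set of grid maxima, which is what the proof in [3] takes for granted. Finally, it holds if $M$ is nonconstant on the grid, $c_n$ is bounded and $\max_{k>s}e_k=o_P(1/\log n)$. Indeed, $\omega_k\le 2c_ne_k/(\Delta^*(M)-2e_k)$ whenever the denominator is positive.

Some additional condition is unavoidable.

**Proposition 3.2.** *There is an example with Nadaraya–Watson estimates that satisfies all the hypotheses of all three parts of [3, Theorem 4.1], and in which $S=\{0,1\}$ but $\zeta_n(\{0\})\xrightarrow{P}1$.*

*Proof.* See Section A.5. □

**Corollary 3.3.** *In the setting of Theorem 3.1(b), $C_3\xrightarrow{P}(m-m^*)/m$.*

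*Proof.* Since $0\le M\le m$, we have $|C_3-(m-m^*)/m|\le1-\zeta_n(S)$. □

## 3.2 Asymptotic results for the second method

For completeness we include the companion result [3, Theorem 4.3]. Its original proof is already elementary, and we only condense it. Put $\bar e_k=\sup_{\mathcal X}|\hat M_k-M|$. Let $B_\varepsilon$ be the set of points within distance $\varepsilon$ of a global maximum of $M$.

**Theorem 3.4.** *Use the second method, and let $\varepsilon>0$.*

*a) If $\bar e_t\xrightarrow{P}0$, then $P(X_n\in B_\varepsilon)\to1$ and $M(X_n)\xrightarrow{P}m$.*

*b) If (H) holds with $\bar e_k$ in place of $e_k$, then $\zeta_n(B_\varepsilon)\xrightarrow{P}1$.*

*Proof.* See Appendix B. □

# Chapter 4. Concluding Remarks

The argument for the first method rests on the fact that every grid point is proposed with probability $1/N$ at every step. This makes slow cooling and the growth conditions of [3] unnecessary. The same fact limits its scope: the constants depend on $N$, and the proof does not cover nearest-neighbour proposals.

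Consistency of the estimates is a hypothesis here, as it is in [3]. It is enough to find the maxima. The way trials are divided among tied maxima depends on estimation errors at the finer scale $1/\log n$.

# Appendix A. Proofs of Theorem 3.1 and Proposition 3.2

Take $n\ge2$ large enough that $c_n\ge a$. If $S\ne\mathcal X^*$, put

$$g=m^*-\max_{y\in\mathcal X^*\setminus S}M(y),\qquad \gamma=\frac{ag}{4\Delta^*(M)}.$$

When $e_k\le g/4$, the values of $\hat M_k$ on $S$ exceed its other grid values by at least $g/2$. Also $\Delta^*(\hat M_k)\le\Delta^*(M)+g/2\le2\Delta^*(M)$. Therefore

$$e_k\le g/4\quad\Longrightarrow\quad f_k(x)-f_k(y)\ge\gamma\quad\text{for all }x\in S,\ y\in\mathcal X^*\setminus S. \tag{A.1}$$

If $S=\mathcal X^*$, take $g=\gamma=1$, so that (A.1) is vacuous. Write $q_j=P(W_j\notin S)$ and $p_k=P(e_k>g/4)$.

## A.1 Proof of part (a) of Theorem 3.1

Parts (a) and (b) both come from the following inequality, proved in Section A.4.

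**Lemma A.1.** *For $j\in I_k$,*

$$q_j\le\Big(1-\frac1N\Big)q_{j-1}+j^{-\gamma}+p_k .$$

Let $r=\lfloor n_t/2\rfloor$. The last $r$ steps belong to stage $t$ and have $j>r$. Iterating the lemma over them gives

$$P(X_n\notin S)=q_\ell\le\Big(1-\frac1N\Big)^r+N\big(r^{-\gamma}+p_t\big)\longrightarrow0 .$$

On the event $X_n\in S$ we have $M(X_n)=m^*$. □

## A.2 Proof of part (b) of Theorem 3.1

Let $J$ be the set of steps in stages $s+1,\dots,t$. Put $p=\max_{k>s}p_k$, which tends to zero by (H). Sum Lemma A.1 over $J$, use $\sum_Jq_{j-1}\le1+\sum_Jq_j$, and rearrange. This gives

$$\sum_{j\in J}q_j\le N\Big(1+\sum_{j=1}^nj^{-\gamma}+np\Big)=o(n).$$

The other design points number $n_0+\dots+n_s=o(n)$. Hence $E[1-\zeta_n(S)]\to0$. □

## A.3 Proof of part (c) of Theorem 3.1

The first assertion and the equivalence follow at once from the next lemma, which assumes nothing about the accuracy of the estimates.

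**Lemma A.2.**

$$E\|\zeta_n-\bar\pi_n\|\le\frac{n_0}n+N\left(\frac{2t}n+\sqrt{\frac{Nt}n}+\frac2{\log n}\right).$$

*Proof.* Fix a stage $k$. Let $Q$ be the matrix (2.1) with $j+1$ replaced by $n$. For $x\ne y$, the quantity $n^{f_k(x)}Q(x,y)=n^{\min(f_k(x),f_k(y))}/N$ is symmetric in $x$ and $y$. Thus $\pi_kQ=\pi_k$.

Let $z$ maximize $f_k$ on the grid. A proposal of $z$ is always accepted, so $Q(x,z)\ge1/N$ for every $x$. Subtracting $1/N$ from column $z$ leaves a nonnegative matrix with row sums $1-1/N$. It does not change $vQ$ for a row vector $v$ whose entries sum to zero. For such $v$ we get $\|vQ\|\le(1-1/N)\|v\|$, and therefore $\|v\|\le N\|v-vQ\|$.

Let $V_k=\sum_{j\in I_k}\delta_{W_{j-1}}$, where $\delta_x$ is the unit mass at $x$. Taking $v=V_k-n_k\pi_k$ gives, for every outcome,

$$\|V_k-n_k\pi_k\|\le N\|V_k-V_kQ\|. \tag{A.2}$$

Now write

$$V_k-V_kQ=\sum_{j\in I_k}\big(\delta_{W_{j-1}}-\delta_{W_j}\big)+\sum_{j\in I_k}\big(\delta_{W_j}-\delta_{W_{j-1}}P_j\big)+\sum_{j\in I_k}\delta_{W_{j-1}}(P_j-Q).$$

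The first sum telescopes and has norm at most $2$.

The terms of the second sum are martingale differences in $\mathbb R^N$, each with expected squared Euclidean length at most $1$. By orthogonality and the Cauchy–Schwarz inequality, this sum has expected norm at most $\sqrt{Nn_k}$.

For the third sum, put $\rho_j=\log(j+1)/\log n\in(0,1]$. Each off-diagonal entry of $P_j-Q$ has the form $(u^{\rho_j}-u)/N$ with $0<u\le1$. Concavity gives $u^{\rho_j}\le1-\rho_j+\rho_ju$, so $0\le u^{\rho_j}-u\le1-\rho_j$. The rows of $P_j-Q$ sum to zero, and hence each has norm at most $2(1-\rho_j)$.

Insert these three bounds in (A.2) and add over $k$, using

$$\sum_k\sqrt{n_k}\le\sqrt{tn},\qquad \sum_{j=1}^{\ell}(1-\rho_j)\le\frac{\log(n^n/n!)}{\log n}\le\frac n{\log n}.$$

Since $n\zeta_n-\sum_kV_k$ is a positive measure of mass $n_0$, division by $n$ proves the lemma. □

It remains to examine (T) under (H). The distribution $\pi_k$ is proportional to $w_k=n^{f_k-\max_{\mathcal X^*}f_k}$. If $e_k\le g/4$, then (A.1) gives

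$$n^{-\omega_k}\le w_k\le1\ \text{ on }S,\qquad 0\le w_k\le n^{-\gamma}\ \text{ on }\mathcal X^*\setminus S.$$

Thus (H) and (T) imply $\max_{k>s}\|\pi_k-\mu\|\xrightarrow{P}0$. The stages $k>s$ have total weight tending to one, so $\|\bar\pi_n-\mu\|\xrightarrow{P}0$.

Conversely, suppose that $t=s+1$. Then $\|\bar\pi_n-\pi_t\|\to0$, so (3.1) forces $\|\pi_t-\mu\|\xrightarrow{P}0$. Hence $n^{\omega_t}=\max_S\pi_t/\min_S\pi_t\xrightarrow{P}1$, which is (T). □

## A.4 Proof of Lemma A.1

The event $\{e_k\le g/4\}$ belongs to $\mathcal F_{j-1}$. On this event, (A.1) has two consequences. From outside $S$, every proposal in $S$ is accepted, so the chain enters $S$ with probability at least $1/N$. From inside $S$, a proposal outside $S$ is accepted with probability at most $(j+1)^{-\gamma}$. Therefore

$$P(W_j\notin S\mid\mathcal F_{j-1})\le\Big(1-\frac1N\Big)\mathbf 1\{W_{j-1}\notin S\}+j^{-\gamma}+\mathbf 1\{e_k>g/4\}.$$

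Take expectations. □

## A.5 Proof of Proposition 3.2

Let $\mathcal X=[0,2]$, $\mathcal X^*=\{0,1,2\}$ and $M(x)=1-x^2(x-1)^2/4$. Then $M(0)=M(1)=1$ and $M(2)=0$. Use independent standard normal errors and an i.i.d. uniform pilot on the grid. Take

$$t=2,\quad s=1,\quad a=b=c_n=\tfrac12,\quad n_0=\lceil n^{1/2}\rceil,\quad n_1=\lceil n^{1/4}\rceil .$$

All the conditions on stage sizes listed in Section 3.1 hold, because $n_1\to\infty$ and $n_0+n_1=o(n)$.

Let $\hat M_k$ be the Nadaraya–Watson estimate from all the data before stage $k$, with Gaussian kernel and bandwidth $h=(\log\log n)^{-1/2}$. This bandwidth satisfies the conditions $h\to0$ and $n_0h/\log n_0\to\infty$ of [3, Section 5.1]. With $\theta=e^{-1/(2h^2)}=(\log n)^{-1/2}$,

$$\hat M_k(x)=\frac{n_0^{-1}\sum_i\theta^{(x-X_i)^2}Y_i}{n_0^{-1}\sum_i\theta^{(x-X_i)^2}} .$$

Fix a grid point $x$. By Chebyshev's inequality, the pilot contributions to the numerator and denominator are within $O_P(n^{-1/4})$ of their means. These means are $\frac13\sum_y\theta^{(x-y)^2}M(y)$ and $\frac13\sum_y\theta^{(x-y)^2}\ge\frac13$. When $k=2$, the observations of stage 1 add only $O_P(n_1/n_0)=O_P(n^{-1/4})$, since $E|Y_i|\le2$. So for $k=1,2$,

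$$\big(\hat M_k(0),\hat M_k(1),\hat M_k(2)\big)=\left(\frac{1+\theta}{1+\theta+\theta^4},\ \frac{1+\theta}{1+2\theta},\ \frac{\theta+\theta^4}{1+\theta+\theta^4}\right)+O_P(n^{-1/4}).$$

It follows that $e_k\xrightarrow{P}0$, which verifies the remaining hypotheses. It also follows that $\Delta^*(\hat M_2)\xrightarrow{P}1$ and $\hat M_2(0)-\hat M_2(1)=\theta(1+o_P(1))$. Consequently

$$\frac{\pi_2(1)}{\pi_2(0)}=\exp\Big(-\big(\tfrac12+o_P(1)\big)\sqrt{\log n}\Big),\qquad \frac{\pi_2(2)}{\pi_2(0)}=n^{-1/2+o_P(1)} .$$

Thus $\pi_2(0)\xrightarrow{P}1$. Since $n_2/n\to1$, Lemma A.2 gives $\zeta_n(\{0\})\xrightarrow{P}1$, whereas $\mu(\{0\})=\frac12$. □

# Appendix B. Proof of Theorem 3.4

By compactness there is $\eta>0$ such that $\{M\ge m-\eta\}\subseteq B_{\varepsilon/2}$. If $\hat M_k(x)\ge(1-\kappa_k)\sup\hat M_k$, then

$$M(x)\ge(1-\kappa_k)(m-\bar e_k)-\bar e_k\ge m-\kappa_km-2\bar e_k .$$

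For large $n$ we have $\kappa_km\le\eta/2$ and $r_k\le\varepsilon/2$ for all $k\le t$. Then $\mathcal C_k(B_\varepsilon)=1$ whenever $\bar e_k\le\eta/4$. Every point $X_i$ of stage $k$ therefore satisfies

$$P(X_i\notin B_\varepsilon)\le\alpha_k+P(\bar e_k>\eta/4).$$

Taking $i=n$ and using the uniform continuity of $M$ proves (a). Averaging over the stages $k>s$, which contain all but $o(n)$ of the points, proves (b). □
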